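# Inferring Simultaneous from Individual Global Stabilizability for Accessible Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-affine systems that depend smoothly on an unknown parameter in a compact subset of $\mathbb R^d$. Each plant is assumed to be real analytic and, away from the origin, accessible with a nonzero input matrix. We show that one memoryless time-varying state feedback globally stabilizes all plants with a common $\mathcal{KL}$ bound if and only if the plants can be stabilized individually with a common $\mathcal{KL}$ bound. No common control Lyapunov function, growth condition or continuity of the individual feedbacks in the parameter is needed. A common exponential bound with rate $\bar\beta$ yields a periodic feedback with rate $\bar\beta/(3(d+1))$. The feedback is smooth away from the origin. An example shows that the equivalence fails for $C^\infty$ plants.

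## I. Introduction

Let a plant be described by

$$\dot x=f_0(\theta,x)+\sum_{i=1}^l f_i(\theta,x)u_i=f_0(\theta,x)+G(\theta,x)u, \tag{S}$$

with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^l$ and an unknown constant parameter $\theta\in\Theta\subset\mathbb R^d$. An oscillatory feedback built from a function $V$ makes the solutions of (S) follow those of the Lie-bracket system

$$\dot{\bar x}=f_0(\theta,\bar x)-k\,G(\theta,\bar x)G(\theta,\bar x)^\top\nabla V(\bar x) \tag{LBS}$$

without knowledge of $\theta$ and without a controller state [2]–[4].

This method has two limitations. First, it usually gives only semi-global practical stability. Global results have been obtained with adaptive dithers [5], or under global Lipschitz conditions, which give practical stability in [6] and exponential stability in the work of Weber, Gharesifard and Ebenbauer [1]. Second, the designer must supply one function $V$ that works for every $\theta$, and such a function need not exist. The goal announced in [1], and pursued earlier in [7], is to stabilize completely unknown systems by these means.

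The objective of this paper is to remove both limitations. Theorem 3 treats compact families of analytic plants that are accessible, with $G\ne0$, away from the origin. It shows that if each plant has a global stabilizer of its own, with a common $\mathcal{KL}$ bound, then a single feedback $u(t,x)$ globally stabilizes them all, again with a common bound. The converse is immediate. For such families, ignorance of the parameter is therefore no obstacle to global stabilization, and overcoming it requires no memory.

The closest earlier work is that of Ho-Mock-Qai and Dayawansa [8]. By interpolating feedbacks on nested shells, they stabilize countable nonlinear families, though not asymptotically. With time-varying feedback they exponentially stabilize finite linear families, and they give sufficient conditions for finite nonlinear families. Compact linear families can be stabilized by switching controllers with memory [9]. In discrete time, some such families require time-invariant controllers to be both nonlinear and dynamic [10]. We know of no earlier necessary and sufficient condition of the above kind for a continuum of nonlinear plants.

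Our starting point is the scalar example of [1]. Up to a phase convention, it reads $\dot x=ax+b\sqrt{\omega k}\,|x|\cos(\omega t+\log x^2)$. Its phase obeys Adler's equation [11], and for large $\omega$ its growth rate is exactly

$$\tfrac12\Big(\sqrt{(\omega+2a)^2-4b^2k\omega}-\omega\Big)=a-b^2k+\frac{b^2k(2a-b^2k)}{\omega}+O(\omega^{-2}).$$

The leading term is the Lie-bracket system. The next term shows that the dither also responds to the unknown drift. We amplify this effect so that parameter-dependent feedbacks can be imitated on compact sets. This step uses the saturation technique of geometric control [12] and polynomial approximation in the parameter, as in ensemble control [13], [14].

A covering theorem [15] then splits the family into $d+1$ groups, each of which has one semi-global stabilizer. Finally, we extend the nested shells of [8] to combine these stabilizers into a global one.

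## II. Main Results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathcal L_X$ for the Lie derivative with respect to $x$. An *annulus* is a set $\{r\le\|x\|\le R\}$ with $0<r<R$.

A *feedback* is a continuous map $u:\mathbb R\times(\mathbb R^n\setminus\{0\})\to\mathbb R^l$. We put $u(t,0)=0$, and a solution that reaches the origin is continued by zero. For $\Lambda\in\mathcal{KL}$, a feedback *$\Lambda$-stabilizes* $\theta$ if all closed-loop solutions satisfy

$$\|x(t)\|\le\Lambda(\|x(t_0)\|,t-t_0)\qquad\text{for all }t\ge t_0.$$

The bound is *exponential* if $\Lambda(s,t)=\alpha se^{-\beta t}$ with $\alpha\ge1$ and $\beta>0$.

We use the following assumptions.

**Assumption 1 (Conditions on the family).** The set $\Theta\subset\mathbb R^d$ is compact, $f_0,\dots,f_l$ are $C^\infty$ on a neighborhood of $\Theta\times\mathbb R^n$, and $f_0(\theta,0)=0$.

**Assumption 2 (Condition on the inputs).** $G(\theta,x)\neq0$ for all $\theta\in\Theta$ and $x\ne0$.

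One input suffices, and its direction may be unknown. Finite escape times are allowed.

**Assumption 3 (Analyticity and accessibility).** For each $\theta\in\Theta$, the fields $f_0(\theta,\cdot),\dots,f_l(\theta,\cdot)$ are real analytic on $\mathbb R^n$. Together with their iterated Lie brackets, they span $\mathbb R^n$ at every $x\neq0$.

Assumption 3 ensures that local information about a plant determines it globally. To describe this information, define

$$\zeta=\frac{G^\top f_0}{\|G\|^2},\qquad g_0=f_0-G\zeta,\qquad g_i=f_i\quad(1\le i\le l).$$

Then (S) reads $\dot x=g_0+G(u+\zeta)$. We write $\theta\sim_x\theta'$ if all iterated Lie derivatives of the coordinate functions along $g_0,\dots,g_l$ have the same values at $(\theta,x)$ and $(\theta',x)$.

We first state the approximation tool.

**Theorem 1 (Trajectory approximation on finite intervals).** *Let Assumptions 1 and 2 hold, let $K$ be an annulus and let $T>0$. Let $k:[0,T]\times\Theta\times K\to\mathbb R^l$ be continuous, with*

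$$k(t,\theta,x)=k(t,\theta',x)\qquad\text{whenever }\theta\sim_x\theta'. \tag{1}$$

*For every $\varepsilon>0$ there is a smooth feedback $u(t,x)$ such that, for every $\theta\in\Theta$, each closed-loop solution that stays in $K$ on $[t_0,t_1]\subset[0,T]$ satisfies*

$$\Big\|x(t_1)-x(t_0)-\int_{t_0}^{t_1}(g_0+Gk)(t,\theta,x(t))\,dt\Big\|\le\varepsilon.$$

The proofs of all results in this section are in Appendix B. If $k$ is Lipschitz in $x$, Grönwall's lemma turns this estimate into closeness of trajectories.

The next result passes from semi-global practical to global stability. It allows the family to be split into a bounded number of groups, which may change with the annulus.

**Theorem 2 (From semi-global to global).** *Let Assumption 1 hold. Suppose there are $\bar\Lambda\in\mathcal{KL}$ and $N\in\mathbb N$ with the following property. For all $0<r<R$ and $T>0$, there are compact sets $\Theta_1,\dots,\Theta_N$ with union $\Theta$ and feedbacks $u^1,\dots,u^N$ such that*

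$$\|x(t_1)\|\le\bar\Lambda(\|x(t_0)\|,t_1-t_0)+r \tag{2}$$

*for every solution with $\theta\in\Theta_\gamma$ and $u=u^\gamma$ that stays in $\{r\le\|x\|\le R\}$ on $[t_0,t_1]\subset[0,T]$.*

*Then there are $\Lambda\in\mathcal{KL}$ and one feedback that $\Lambda$-stabilizes every $\theta\in\Theta$. It is smooth for $x\neq0$, and its restriction to each annulus is periodic in $t$.*

*If $\bar\Lambda(s,t)=\bar\alpha se^{-\bar\beta t}$, the feedback can be taken periodic and $\Lambda$ exponential, with*

$$\alpha=(\bar\alpha+4)^{9(N+1)(3N+1)},\qquad\beta=\frac{\bar\beta}{3N}. \tag{3}$$

Taking one plant per group shows that every finite family of individually $\mathcal{KL}$-stabilizable plants has a common global stabilizer, without Assumptions 2 and 3. For a continuum of plants, compactness alone gives a number of groups that may grow with the annulus. Theorem 1 lets us keep it at $d+1$, which yields the main result.

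**Theorem 3 (Simultaneous global stabilization).** *Under Assumptions 1–3, the following are equivalent.*

*(a) There is $\bar\Lambda\in\mathcal{KL}$ such that each $\theta\in\Theta$ is $\bar\Lambda$-stabilized by some feedback $u_\theta$.*

*(b) There are $\Lambda\in\mathcal{KL}$ and a single feedback that $\Lambda$-stabilizes every $\theta\in\Theta$.*

*The feedback in (b) can be taken smooth for $x\ne0$ and periodic in $t$ on each annulus. If $\bar\Lambda$ is exponential, it can be taken periodic, with the exponential bound (3) for $N=d+1$.*

Nothing is assumed about the dependence of $u_\theta$ on $\theta$. The common feedback may be unbounded near the origin, but this can be avoided when the linearizations are stabilizable.

**Corollary 1 (Lipschitz feedback).**

*(i) For every compact set of stabilizable pairs $(A,B)$ with $B\ne0$, one periodic feedback, globally Lipschitz in $x$, stabilizes all plants $\dot x=Ax+Bu$ with a common exponential bound.*

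*(ii) Suppose that Assumptions 1–3 and condition (a) hold, and that for every $\theta$ the linearization at the origin is stabilizable with $G(\theta,0)\ne0$. Then the feedback in Theorem 3 can be taken locally Lipschitz in $x$ on all of $\mathbb R^n$. In the exponential case, the constants may differ from (3).*

Lastly, a bound on the parameter can be dispensed with by adding a switching rule in the style of [9].

**Corollary 2 (Global convergence without parameter bounds).** *Let the parameter set be a union of compact sets $\Theta^1\subset\Theta^2\subset\cdots$. Suppose that Theorem 3 or Corollary 1 provides a feedback $u_\nu$ and a bound $\Lambda_\nu$ for each $\Theta^\nu$, where we take $\Lambda_\nu(s,t)>0$ for $s>0$. Starting from $\nu=1$ and $x(\tau_1)\ne0$, apply $u_\nu$ from time $\tau_\nu$ until the first time $\tau_{\nu+1}$ at which*

$$\|x(t)\|=2\Lambda_\nu(\|x(\tau_\nu)\|,t-\tau_\nu).$$

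*Then, for every parameter, only finitely many switches occur and $x(t)\to0$.*

## III. Example

The following example illustrates Theorem 3 and shows that analyticity cannot be replaced by smoothness.

**System Dynamics.** Let $z\in\mathbb R$, $y\in\mathbb R^2$, $v\in\mathbb R^3$ and $\Theta=\{\theta\in\mathbb R^2:\|\theta\|\le\frac12\}$. Consider

$$\begin{aligned}\dot z&=z-2z\,\chi\big(z^2\|y-\theta\|^2\big)+\tanh v_0,\\ \dot y_j&=\tanh v_j\quad(j=1,2),\qquad\dot v=u.\end{aligned} \tag{4}$$

Here $\chi:[0,\infty)\to[0,1]$ is smooth, with $\chi\ge\frac34$ on $[0,\frac14]$. For both choices of $\chi$ below, a large $|z|$ can decrease only if $y$ is within a distance of order $1/|z|$ of the unknown point $\theta$.

**Individual Stabilizability.** Assumptions 1 and 2 hold. The input fields and their first brackets with the drift span $\mathbb R^6$ everywhere, and the linearizations are controllable. Lemma 8 verifies condition (a).

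**Analytic Case.** For $\chi(s)=e^{-s}$, Theorem 3 and Corollary 1 give one locally Lipschitz feedback that globally stabilizes all plants (4).

**Smooth Case.** If $\chi$ vanishes on $[1,\infty)$, then by Lemma 9 no feedback stabilizes all plants (4), although every hypothesis except analyticity holds.

## IV. Discussion and Outlook

In [1], a given oscillatory system is shown to be globally exponentially stable at all high frequencies, under global Lipschitz conditions. Theorem 2 instead redesigns the feedback and needs no growth conditions. With $N=1$, it applies to any memoryless design with the usual semi-global practical $\mathcal{KL}$ estimate. Theorem 3 then replaces the common function $V$ in (LBS) by a condition that is also necessary.

These are existence results. They use exact state measurements and give no useful bounds on dither amplitudes or frequencies. In the analytic version of (4), for instance, the parameter affects the drift only through exponentially small terms over most of the state space.

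We do not know whether accessibility and Assumption 2 can be dropped from Theorem 3. Corollary 1(i) shows that accessibility is unnecessary for linear plants. It is also open whether a single period always suffices, and whether the loss of rate in (3) must grow with $d$.

## Appendix A: Auxiliary Results

Fix $T>0$ and an annulus $K$, and put $\Omega=\Theta\times K$. A function on $\Omega$ is *smooth* if it extends smoothly to a neighborhood. A *field* is a map $F:[0,T]\times\Omega\to\mathbb R^n$ obtained from finitely many continuous maps by switching at finitely many times. In this appendix, feedbacks may switch in the same way.

An *arc* consists of a parameter $\theta$ and a continuous curve $x:[t_0,t_1]\to K$, where $[t_0,t_1]\subset[0,T]$. Its *defect* with respect to $F$ is

$$\Delta_F=\sup_{t_0\le s\le t\le t_1}\Big\|x(t)-x(s)-\int_s^tF(\tau,\theta,x(\tau))\,d\tau\Big\|.$$

Arcs with $\Delta_F=0$ are the *solutions* of $F$. Arcs converge if their parameters and end times converge and their curves, extended to $[0,T]$ by constants, converge uniformly. Every defect is a continuous function of the arc, and so is

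$$J_{\bar\Lambda}=\|x(t_1)\|-\bar\Lambda(\|x(t_0)\|,t_1-t_0).$$

**Lemma 1 (Compactness).** *Let $J$ be a continuous function of arcs, $F$ a field, $c\in\mathbb R$ and $\varepsilon>0$.*

*(i) If $J\le c$ on all solutions of $F$, then $J\le c+\varepsilon$ on all arcs with sufficiently small $\Delta_F$.*

*(ii) The set of parameters for which all solutions of $F$ satisfy $J<c$ is open in $\Theta$.*

*(iii) If $J\le c$ on all closed-loop solutions for some feedback $u$, then $J\le c+\varepsilon$ on all closed-loop solutions for some smooth feedback that vanishes near integer times. If $u$ is smooth, it suffices to multiply it by a function of $t$ with values in $[0,1]$.*

Call a field $F$ *realizable* if, for every $\varepsilon>0$, there is a feedback whose closed-loop solutions all have $\Delta_F\le\varepsilon$. Let $\mathcal R\subset C(\Omega,\mathbb R^n)$ be the set of time-invariant realizable fields. It contains $f_0$.

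**Lemma 2 (Realizable fields).**

*(i) A field $F$ is realizable if, for every $\varepsilon>0$, there is a realizable field whose solutions all have $\Delta_F\le\varepsilon$.*

*(ii) The set $\mathcal R$ is closed and convex. A field with $F(t,\cdot)\in\mathcal R$ for all $t$ is realizable.*

Define

$$\mathcal C=\{X:f_0+\lambda X\in\mathcal R\text{ for all }\lambda\ge0\},\qquad\mathcal E=\mathcal C\cap(-\mathcal C).$$

By Lemma 2, $\mathcal C$ is a closed convex cone and $\mathcal E$ is a closed subspace. Moreover $\mathcal R+\mathcal C\subset\mathcal R$, since $F+X$ is the limit of $(1-\lambda^{-1})F+\lambda^{-1}(f_0+\lambda X)$ as $\lambda\to\infty$.

**Lemma 3 (Travelling wave).** *Let $X$ be a smooth field and $h$ a smooth function on $\Omega$ such that $\phi(h)X\in\mathcal E$ for every smooth $\phi$. Put $p=\mathcal L_Xh$ and $q=\mathcal L_{f_0}h$. Then $pX\in\mathcal E$. If $\max|p|<1$, then also*

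$$f_0+\frac qp\Big(\frac1{\sqrt{1-p^2}}-1\Big)X\in\mathcal R, \tag{5}$$

*where the coefficient is zero at $p=0$.*

Call a unital algebra of smooth functions on $\Omega$ *available* if $af_i\in\mathcal E$ for all its elements $a$ and all $1\le i\le l$. The polynomials in $x$ are available, since they can be fed back directly. By Zorn's lemma, they lie in a maximal available algebra $\mathcal A$.

As $\mathcal E$ is closed, $\mathcal A$ contains every smooth uniform limit of its elements. By the Weierstrass theorem, it therefore contains smooth functions of finitely many of its elements. Put

$$\mathcal M=\{X\text{ smooth}:aX\in\mathcal E\text{ for all }a\in\mathcal A\}.$$

This is an $\mathcal A$-module containing $f_1,\dots,f_l$. Squares span $\mathcal A$, so membership in $\mathcal M$ need only be tested on squares.

Lemmas 4–6 are stated under Assumptions 1 and 2.

**Lemma 4 (Input derivatives).** *If $X\in\mathcal M$ and $h\in\mathcal A$, then $\mathcal L_Xh\in\mathcal A$.*

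**Lemma 5 (Drift derivatives).** *If $h\in\mathcal A$, then $\mathcal L_{g_0}h\in\mathcal A$.*

**Lemma 6 (Phase locking).** *The field $g_0$ belongs to $\mathcal R$.*

**Lemma 7 (Identifiability).** *Let Assumptions 1–3 hold. Suppose that $\theta\sim_x\theta'$ for some $x\ne0$, or that the fields $g_0,\dots,g_l$ of the two plants agree on a nonempty open set. Then these fields agree on $\mathbb R^n\setminus\{0\}$.*

**Lemma 8 (Example, individual stabilizers).** *The family (4) satisfies condition (a) of Theorem 3.*

**Lemma 9 (Example, obstruction).** *If $\chi=0$ on $[1,\infty)$, then for every feedback some plant (4) has a maximal solution that stays away from the origin.*

## Appendix B: Proofs

### A. Proofs of Main Results

**Proof of Theorem 1.** By Lemmas 4 and 5, $\mathcal A$ contains the coordinate functions and all their iterated Lie derivatives along $g_0,\dots,g_l$. By (1), each component of $k(t,\cdot)$ takes equal values at points of $\Omega$ that $\mathcal A$ does not separate. By the Stone–Weierstrass theorem, it is a uniform limit of elements of $\mathcal A$. Hence $Gk(t,\cdot)\in\mathcal E$.

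Lemma 6 now gives $g_0+Gk(t,\cdot)\in\mathcal R$ for every $t$, so $g_0+Gk$ is realizable by Lemma 2. The feedback can be made smooth by Lemma 1(iii). ∎

**Proof of Theorem 2.** Put

$$\sigma(s)=\bar\Lambda(s,0)+4s,\qquad m=3N+1,\qquad P=(N+1)m.$$

Define $\rho_j$ for $j\in\mathbb Z$ by $\rho_0=1$ and $\rho_{j+1}=\sigma(\rho_j)$. We say that $x$ has *level at most $j$* if $\|x\|\le\rho_j$, and write $K_{a,b}=\{\rho_a\le\|x\|\le\rho_b\}$.

To *apply a feedback on $K_{a,b}$* means to multiply it by a smooth cutoff that equals one on $K_{a,b}$ and vanishes unless $\rho_a/2<\|x\|<2\rho_b$. The cutoffs are chosen with values in $[0,1]$ and gradients bounded by $C/\|x\|$, for a fixed $C$. Since $\rho_{j+1}\ge4\rho_j$, feedbacks applied on annuli with disjoint index intervals do not interfere, and we add them.

*Step 1: Descents.* Given $a<b$, choose an integer $T\ge1$ with $\bar\Lambda(\rho_b,T)<\rho_a/2$. Use the hypothesis with $r=\rho_a/4$ and $R=\rho_b$. By Lemma 1(iii), we may take the feedbacks smooth and zero near integer times, if $r$ in (2) is replaced by $2r$.

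We call the resulting $u^1,\dots,u^N$ *descents* for $K_{a,b}$. A solution with $\theta\in\Theta_\gamma$ and $u=u^\gamma$ that stays in $K_{a,b}$ on $[t_0,t_1]\subset[0,T]$ satisfies

$$\|x(t_1)\|<\sigma(\|x(t_0)\|), \tag{6}$$

$$[t_0,t_1]\neq[0,T]. \tag{7}$$

For (7), note that otherwise $\|x(T)\|<\rho_a/2+2r=\rho_a$.

*Step 2: Walls.* Take descents for $K_{a,a+m-2}$, extend them periodically in time, and apply the $\gamma$-th one on $K_{a+3\gamma-3,\,a+3\gamma-1}$. We call the sum the *wall based at $a$*.

While this wall is in place, no solution of any plant can pass from level at most $a$ to norm $\rho_{a+m-2}$, whatever feedback is used on other annuli. Indeed, let $\theta\in\Theta_\gamma$. Such a solution would contain a piece that stays in the $\gamma$-th annulus and joins its inner boundary to its outer boundary. By (7), this piece contains no full period, so it splits into at most two parts, each within one period. By (6), its final norm is less than $\sigma(\sigma(\rho_{a+3\gamma-3}))=\rho_{a+3\gamma-1}$. This is a contradiction.

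*Step 3: Sweeps.* Fix $i\in\mathbb Z$ and put

$$a_\gamma=(i-2)P+(\gamma+1)m-1,\qquad b_\gamma=iP+\gamma m-1.$$

Take descents for $K_{a_1,b_N+1}$, with groups $\Theta_1,\dots,\Theta_N$ and duration $T$. The *sweep* $S_i$ consists of $N$ consecutive phases of length $T$. In phase $\gamma$ we use

- the wall based at $a_{\gamma-1}+1$, whose top level is $a_\gamma-1$;
- the $\gamma$-th descent, shifted in time and applied on $K_{a_\gamma,b_\gamma+1}$;
- the wall based at $b_\gamma+2$, whose top level is $b_{\gamma+1}$.

The sweep uses only levels from $(i-2)P+m$ to $(i+1)P-1$.

Suppose a solution has level at most $b_1$ when $S_i$ begins. We claim that its level is at most $b_{\gamma+1}$ throughout phase $\gamma$, and at most $a_\gamma+1$ at the end of that phase if $\theta\in\Theta_1\cup\dots\cup\Theta_\gamma$.

We argue by induction on $\gamma$. The outer wall gives the first assertion, and the inner wall gives the second for $\theta\in\Theta_1\cup\dots\cup\Theta_{\gamma-1}$. Let $\theta\in\Theta_\gamma$. The phase begins at level at most $b_\gamma$, so by (6) the solution cannot reach norm $\rho_{b_\gamma+1}$. If it ends the phase with norm above $\rho_{a_\gamma}$, then by (7) its last stay in $K_{a_\gamma,b_\gamma+1}$ began on the inner boundary. By (6), it ends at level at most $a_\gamma+1$. This proves the claim.

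Thus, for every plant, a solution that begins $S_i$ at level at most $iP+m-1$ stays at level at most $(i+1)P$ and ends the sweep at level at most $a_N+1=(i-1)P$.

*Step 4: Schedule.* We run every sweep periodically, so that $S_i$ and $S_j$ never overlap in time when $0<|i-j|\le2$.

Let $L_i$ be the duration of $S_i$, and let its period $Q_i$ be a power of two with $Q_i\ge16\max_{|j-i|\le2}L_j$. Choose integer offsets $s_i$ one at a time. An overlap with a neighbor $j$ that is already scheduled occurs only if

$$s_i-s_j\in(-L_i,L_j)+\min(Q_i,Q_j)\,\mathbb Z.$$

This excludes at most one eighth of the integers. There are at most four neighbors, so a choice remains.

Whenever neither $S_j$ nor $S_{j+1}$ is running, we keep the wall based at $jP$ in place. At each time, all active pieces then have disjoint index intervals. Switching occurs only at integer times, near which each piece vanishes, and only finitely many periodic pieces meet a given annulus. The resulting feedback is therefore smooth for $x\ne0$ and periodic on each annulus.

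*Step 5: Stability.* Call a solution *$j$-confined* at time $t$ if its level is at most $jP$ and $t$ is not interior to a run of $S_j$ or $S_{j+1}$.

From such a time, the wall based at $jP$ keeps the level at most $jP+m-2$ until one of these two sweeps begins. By Step 3, the solution is $j$-confined again when that sweep ends, and its level is at most $(j+2)P$ in between. If the sweep is $S_j$, the solution is also $(j-1)$-confined at its end. Hence a $j$-confined solution stays at level at most $(j+2)P$ forever and becomes $(j-1)$-confined within time $2Q_j$.

Now let $\rho_{(i-1)P}<\|x(t_0)\|\le\rho_{iP}$. At time $t_0$ the solution is $j$-confined with $j=i+2$ if $S_{i+1}$ is running, with $j=i+1$ if $S_i$ is running, and with $j=i$ otherwise. Therefore $\|x(t)\|\le\sigma^{5P}(\|x(t_0)\|)$ for $t\ge t_0$, where the power denotes iteration. Moreover, the time needed to pass for good from any given ball into any smaller one is bounded independently of $t_0$ and $\theta$. These two properties give a common $\mathcal{KL}$ bound, as in [18, Lemma 4.5].

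*Step 6: Exponential case.* Here $\rho_j=\kappa^j$ with $\kappa=\bar\alpha+4$. All descents used have $b-a\le3P-2$. Since $\bar\alpha\kappa^{-2}<\frac12$, they can all be given the duration $T=3P\ln\kappa/\bar\beta$, which we take as the unit of time.

Start $S_i$ at the times $-iN+3N\mathbb Z$. This schedule is admissible and makes the whole feedback periodic. Also, $S_{i-1}$ begins exactly when $S_i$ ends. The solution in Step 5 is thus $(j-\nu)$-confined by time $t_0+(3+\nu)N$, for each $\nu\ge1$. It follows that

$$\|x(t)\|\le\kappa^{9P}\,\kappa^{-P(t-t_0)/N}\|x(t_0)\|.$$

In the original unit of time, this is (3). ∎

**Proof of Theorem 3.** Clearly (b) implies (a). For the converse we verify the hypothesis of Theorem 2 with $N=d+1$. We use two facts about a compact metric space $Z$.

- Its covering dimension is at most its Hausdorff dimension [16, Ch. VII].
- If its covering dimension is at most $d$, every open cover has a finite open refinement that is a union of $d+1$ families, each consisting of pairwise disjoint sets [15]. By shrinking, these sets can be replaced by closed sets that still cover $Z$.

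Let $\Phi(\theta)$ be the restriction of $(g_0,G)(\theta,\cdot)$ to $\{1\le\|x\|\le2\}$, with the supremum metric. The map $\Phi$ is Lipschitz, so $Z=\Phi(\Theta)$ has covering dimension at most $d$. By Lemma 7, parameters with the same image have the same fields $g_0,\dots,g_l$ everywhere, and $\theta\sim_x\theta'$ implies $\Phi(\theta)=\Phi(\theta')$.

Fix $r,R,T$ and the corresponding annulus $K$. For $\theta_*\in\Theta$ put

$$k_{\theta_*}(t,x)=u_{\theta_*}(t,x)+\zeta(\theta_*,x).$$

Let $U(\theta_*)$ be the set of parameters for which all solutions of the field $g_0+Gk_{\theta_*}$ satisfy $J_{\bar\Lambda}<r/2$. It contains $\theta_*$ by (a), it is open by Lemma 1(ii), and it is a union of fibers of $\Phi$. Its image is open in $Z$, being the complement of the compact set $\Phi(\Theta\setminus U(\theta_*))$.

Refine this open cover of $Z$ by finitely many closed sets $Z_{\gamma,s}\subset\Phi(U(\theta_{\gamma,s}))$, where $1\le\gamma\le d+1$ and sets with the same $\gamma$ are disjoint. Put

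$$\Theta_\gamma=\bigcup_s\Phi^{-1}(Z_{\gamma,s}),$$

and define $k(t,\theta,x)=k_{\theta_{\gamma,s}}(t,x)$ for $\theta$ in the $s$-th piece.

The pieces are disjoint and compact, so $k$ is continuous on $[0,T]\times\Theta_\gamma\times K$. It depends on $\theta$ only through $\Phi(\theta)$, so it satisfies (1). All solutions of $g_0+Gk$ have $J_{\bar\Lambda}<r/2$. Apply Theorem 1 to $\Theta_\gamma$ with $\varepsilon$ small. By Lemma 1(i), the resulting feedback $u^\gamma$ satisfies (2). Theorem 2 completes the proof. ∎

**Proof of Corollary 1.** (i) Take $\theta=(A,B)$. Then $g_0=\tilde Ax$ with $\tilde A=A-BB^\top A/\|B\|^2$, and $(\tilde A,B)$ is stabilizable. Let $k(\theta,x)$ be the optimal feedback for $\dot x=\tilde Ax+Bk$ with cost $\int_0^\infty(\|x\|^2+\|k\|^2)\,dt$. The stabilizing Riccati solution is continuous in $\theta$, so $k$ is continuous. By compactness, the closed loops have a common exponential bound.

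If $\theta\sim_x\theta'$, the two plants have the same $\tilde A^jx$ and $\tilde A^jB$ for all $j\ge0$. The two optimal control problems starting at $x$ then have the same response to every input, and hence the same optimal control. This gives (1). Theorem 1 and Lemma 1(i) verify the hypothesis of Theorem 2 with $N=1$.

By linearity, a descent $u$ for $K_{0,b-a}$ gives the descent $\kappa^au(t,\kappa^{-a}x)$ for $K_{a,b}$. Only two values of $b-a$ occur. The final feedback therefore satisfies $\|u\|\le L\|x\|$ and $\|\partial_xu\|\le L$ for $x\ne0$, with some constant $L$. Hence it is globally Lipschitz.

(ii) Apply (i) to the linearizations, obtaining a feedback $u_L$. Under $u_L$, the nonlinear closed loop differs from the globally Lipschitz, exponentially stable closed loop of the linearization by $O(\|x\|^2)$, uniformly in $t$ and $\theta$. Grönwall's lemma, applied on intervals over which the latter contracts by a factor of four, gives a common exponential bound in some ball.

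Enlarge $\bar\Lambda$ to dominate this bound, keeping it exponential if it was. For every annulus inside the ball, use $u_L$ for all descents, multiplied by a function of time as in Lemma 1(iii). The bound on the cutoffs then makes the final feedback Lipschitz near the origin. ∎

**Proof of Corollary 2.** The state is bounded between switches, so it cannot escape. If $\theta\in\Theta^\nu$ and the index reaches $\nu$, no further switch occurs. After the last switch, the state is dominated by a $\mathcal{KL}$ bound and tends to zero. ∎

### B. Proofs of Auxiliary Results

**Proof of Lemma 1.** Every arc satisfies $\|x(t)-x(s)\|\le|t-s|\sup\|F\|+\Delta_F$. A sequence of arcs with $\Delta_F\to0$ is therefore equicontinuous. By the Arzelà–Ascoli theorem, a subsequence converges to a solution of $F$. This proves (i) by contradiction, and shows that the complement of the set in (ii) is closed.

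For (iii), choose smooth $u_\nu$ of the stated form with $\int_0^T\max_K\|u_\nu-u\|\,dt\to0$. Their closed-loop solutions have defects tending uniformly to zero with respect to $f_0+Gu$, so (i) applies. ∎

**Proof of Lemma 2.** Part (i) follows from Lemma 1(i) with $J=\Delta_F$.

Uniform limits of realizable fields are realizable, because $|\Delta_F-\Delta_{F'}|\le T\sup\|F-F'\|$. Switching finitely often between realizable fields gives a realizable field: we switch the feedbacks accordingly, and the defects add. Approximation by fields that are piecewise constant in time now proves all of (ii) except convexity.

Let $F_1,F_2\in\mathcal R$, and alternate between them on intervals of length $\tau$. The solutions are Lipschitz uniformly in $\tau$. By uniform continuity of $F_1$ and $F_2$, their defects with respect to $(F_1+F_2)/2$ tend to zero with $\tau$. By (i), the closed set $\mathcal R$ contains midpoints, so it is convex. ∎

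**Proof of Lemma 3.** For $s>|p|$ put $\Psi(s,p)=p/(s+\sqrt{s^2-p^2})$. We first show that

$$f_0\mp\Psi(v\pm q,p)X\in\mathcal R\qquad\text{for every constant }v>\max(|p|+|q|). \tag{8}$$

The lower sign follows from the upper one on replacing $h$ by $-h$.

Put $\varphi=\omega(h+vt)$. The field $f_0+\cos(\varphi)X$ is realizable by Lemma 2(ii). Along its solutions, $\dot\varphi=\omega(s+p\cos\varphi)$ with $s=v+q$. Define

$$c(\theta,x,\varphi)=\int_0^\varphi\frac{\cos\tau+\Psi(s,p)}{s+p\cos\tau}\,d\tau.$$

This smooth function is $2\pi$-periodic in $\varphi$. That is clear for $p=0$. For $p\ne0$ it follows from

$$p\Psi=s-\sqrt{s^2-p^2},\qquad\int_0^{2\pi}\frac{d\tau}{s+p\cos\tau}=\frac{2\pi}{\sqrt{s^2-p^2}}.$$

Since $\dot x$ is bounded independently of $\omega$,

$$\frac1\omega\frac d{dt}(cX)=(\cos\varphi+\Psi)X+O(1/\omega).$$

Integration shows that the defect with respect to $f_0-\Psi X$ is $O(1/\omega)$. Lemma 2(i) gives (8).

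Now fix $\lambda>0$ and apply (8) to $\sqrt{2\lambda v}\,X$. As $v\to\infty$, the resulting fields converge uniformly to $f_0\mp\lambda pX$. Hence $pX\in\mathcal E$.

If $\max|p|<1$, apply (8) to $vX$ for large $v$, and average the two signs. This gives

$$f_0+\tfrac v2\big[\Psi(1-q/v,p)-\Psi(1+q/v,p)\big]X\in\mathcal R.$$

The limit as $v\to\infty$ is $f_0-q\,\partial_s\Psi(1,p)X$. Since $\partial_s\Psi=-\Psi/\sqrt{s^2-p^2}$, this is (5). ∎

**Proof of Lemma 4.** Put $p=\mathcal L_Xh$. Lemma 3 applied to $aX$ gives $a^2pX\in\mathcal E$ for all $a\in\mathcal A$. Thus $pX\in\mathcal M$. By polarization, $\mathcal M$ is closed under the operation

$$X\circ Y=(\mathcal L_Xh)Y+(\mathcal L_Yh)X.$$

For $Y\in\mathcal M$ and $p'=\mathcal L_Yh$ we compute

$$(pX)\circ Y=p^2Y+pp'X,\qquad X\circ(X\circ Y)=p^2Y+3pp'X.$$

Hence $p^2Y\in\mathcal M$ for every $Y\in\mathcal M$.

The smooth functions $b$ with $b\mathcal M\subset\mathcal M$ form an available algebra containing $\mathcal A$. By maximality it equals $\mathcal A$, so $p^2\in\mathcal A$. The same conclusion for $X+pX$ gives $(p+p^2)^2\in\mathcal A$, and therefore $p^3\in\mathcal A$. Finally, $p$ is smooth and is a uniform limit of polynomials in $p^3$. ∎

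**Proof of Lemma 5.** Let $X\in\mathcal M$, $h\in\mathcal A$ and $p=\mathcal L_Xh$. For $\lambda>0$, the function

$$a=\frac{\sqrt{\lambda(2+\lambda p^2)}}{1+\lambda p^2}$$

belongs to $\mathcal A$ by Lemma 4, and $1-a^2p^2=(1+\lambda p^2)^{-2}$. Applying (5) to $aX$ gives $f_0+\lambda p(\mathcal L_{f_0}h)X\in\mathcal R$. Thus

$$(\mathcal L_Xh)(\mathcal L_{f_0}h)X\in\mathcal C\qquad\text{for all }X\in\mathcal M,\ h\in\mathcal A. \tag{9}$$

To obtain both signs, take $H=(h_1,h_2)\in\mathcal A^2$, and now write

$$p=\mathcal L_XH,\qquad q=\mathcal L_{f_0}H,\qquad D=p_1q_2-p_2q_1.$$

For every $a\in\mathcal A$ and constant $\ell\in\mathbb R^2$, (9) applied to $aX$ and $\ell\cdot H$ gives

$$a^2(\ell\cdot p)(\ell\cdot q)X\in\mathcal C. \tag{10}$$

This remains true when $\ell$ is a continuous function of $p$. To see this, choose smooth functions $a_s$ on $\mathbb R^2$ with small supports and $\sum_sa_s^2=1$ on the range of $p$. Apply (10) to $a\,a_s(p)$, with $\ell$ frozen at a point of the support of $a_s$. Then sum over $s$ and let the supports shrink.

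Take $\ell=\delta p\pm\delta^{-1}(-p_2,p_1)$. Then

$$(\ell\cdot p)(\ell\cdot q)=\|p\|^2(\delta^2\,p\cdot q\pm D).$$

Letting $\delta\to0$ shows that $Y=\|p\|^2DX$ belongs to $\mathcal M$. By Lemma 4, $p\cdot\mathcal L_YH=\|p\|^4D$ belongs to $\mathcal A$. Since $|D|\le\|p\|\|q\|$, the functions $\|p\|^4D/(\|p\|^4+\delta)$ converge uniformly to $D$. Hence $D\in\mathcal A$.

With $X=f_i$ and $H=(x_j,h)$, we obtain

$$D_{ij}=f_i^j\,\mathcal L_{f_0}h-f_0^j\,\mathcal L_{f_i}h\in\mathcal A,$$

where superscripts denote components. The entries of $G$ lie in $\mathcal A$ by Lemma 4, and $\|G\|>0$ on $\Omega$. Therefore

$$\mathcal L_{g_0}h=\|G\|^{-2}\sum_{i=1}^l\sum_{j=1}^nf_i^jD_{ij}\in\mathcal A.\qquad∎$$

**Proof of Lemma 6.** Let $F\in\mathcal R$, $X\in\mathcal M$ and $h\in\mathcal A$. Put $p=\mathcal L_Xh$ and $q=\mathcal L_Fh$, and suppose $|p|\le1$. We first show that

$$F-pqX\in\mathcal R. \tag{11}$$

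Fix $\delta>0$ and $\Gamma$ with $\Gamma\sqrt\delta>\max|q|$. For an integer $I$ put $c_j=\delta+j/I$. For $1\le j\le I$, choose a smooth $\psi_j:\mathbb R\to[0,1]$ that vanishes below $c_{j-1}$ and equals one above $c_j$. Divide time into cycles of length $\tau$, and each cycle into $I$ equal slots. In slot $j$ use the field

$$F+\mu X,\qquad\mu=\Gamma\psi_j(p^2)\sin(\omega h).$$

Since $\mu\in\mathcal A$, this switched field is realizable. Its speed is bounded independently of $I$, $\tau$ and $\omega$. Take $\tau$ so small that $p^2$ varies by less than $1/I$ along any solution during a cycle. A star will denote values at the start of the cycle.

Suppose $c_{j+1}\le p_*^2$. Throughout slot $j$ we have $\dot h=q+\Gamma p\sin(\omega h)$, where $p$ has constant sign and $\Gamma|p|>|q|$. The function $h$ cannot cross upwards a value where $p\sin(\omega h)=-|p|$, nor downwards one where $p\sin(\omega h)=|p|$. Thus $|\int(q+p\mu)\,dt|\le2\pi/\omega$ over the slot. Since $|p_*|\ge\sqrt\delta$, this gives

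$$\int_{\text{slot}}\mu X\,dt=-\frac\tau I\Big(\frac{q_*}{p_*}X_*+o(1)\Big)+O(1/\omega),$$

where $o(1)$ tends to zero with $\tau$, uniformly over solutions.

There are $I(p_*^2-\delta)_++O(1)$ such slots. If instead $c_{j-2}\ge p_*^2$, then $\mu=0$ throughout slot $j$. At most three slots remain, and each contributes $O(\tau/I)$. Incomplete cycles contribute $O(\tau)$.

Summing over cycles, we find that the defect with respect to $F-(p^2-\delta)_+(q/p)X$ is

$$O(1/I)+o(1)+O\big(I/(\tau\omega)\big).$$

Choose $I$ large, then $\tau$ small, then $\omega$ large. By Lemma 2(i), this field lies in $\mathcal R$. Since $|(p^2-\delta)_+/p-p|\le\sqrt\delta$, letting $\delta\to0$ proves (11).

Apply (11) with $X=cf_i$ and $h=x_j$, where $c=1/\max_\Omega\|G\|$, and average over $i$ and $j$. By convexity, $\mathcal R$ is invariant under multiplication by the matrix

$$E=\mathrm{Id}-\frac{c^2}{nl}GG^\top.$$

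Hence $E^\nu f_0=E^\nu g_0+E^\nu G\zeta\in\mathcal R$ for all $\nu\in\mathbb N$.

The difference $E^\nu g_0-g_0$ is $G$ times a vector of polynomials in the entries of $G$ and $g_0$. These entries lie in $\mathcal A$ by Lemmas 4 and 5, so the difference lies in $\mathcal E$. Thus $g_0+E^\nu G\zeta\in\mathcal R$.

The singular values of $E^\nu G$ are $s(1-c^2s^2/(nl))^\nu$, where $s\in[0,1/c]$ runs over those of $G$. They tend to zero uniformly, and so $g_0\in\mathcal R$. ∎

**Proof of Lemma 7.** The maps $G$ and $\|G\|^2g_0$ are analytic on $\mathbb R^n$. Agreement on an open set therefore implies agreement everywhere.

Suppose $\theta\sim_x\theta'$. For any indices $i_1,\dots,i_{n+1}$, the composition of flows

$$(\tau_1,\dots,\tau_{n+1})\mapsto e^{\tau_{n+1}g_{i_{n+1}}}\circ\dots\circ e^{\tau_1g_{i_1}}(x)$$

is analytic near zero. Its derivatives at zero are iterated Lie derivatives of the coordinates at $x$. Hence these finitely many maps coincide for the two plants on a common neighborhood of zero.

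The fields $g_0,\dots,g_l$ generate the same module as $f_0,\dots,f_l$, so their Lie algebra has full rank at $x$. By Krener's theorem [17], some composition of $n$ of their flows has rank $n$ at arbitrarily small $(\tau_1,\dots,\tau_n)$. Append any $g_i$ as the last flow and differentiate at $\tau_{n+1}=0$. This gives $g_i(\theta,\cdot)=g_i(\theta',\cdot)$ on an open set, for every $i$. ∎

### C. Proofs of Example Results

**Proof of Lemma 8.** Put

$$s(z)=\frac{z^2}{1+z^2},\qquad w=y-s(z)\theta,\qquad a=z-2z\chi(z^2\|y-\theta\|^2).$$

Define $\xi\in\mathbb R^3$ by $\xi_0=0$ and $(\xi_1,\xi_2)=s'(z)a\,\theta-\frac12\tanh(4w)$, with functions acting componentwise. Since $|a|\le|z|$ and $|zs'(z)|\le\frac12$, all components of $\xi$ have modulus at most $\frac34$.

Put $\eta=v-\operatorname{artanh}\xi$. Then $(z,w,\eta)$ are global coordinates that fix the origin and depend smoothly on $\theta$. Choose the smooth feedback $u_\theta$ that gives $\dot\eta=-3\eta$. As $s'$ is bounded,

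$$\dot z=a+O(\|\eta\|),\qquad\dot w=-\tfrac12\tanh(4w)+O(\|\eta\|).$$

Uniformly in $\theta$ and on bounded sets of initial states, it follows that $w=O(e^{-3t/2})$ and $z=O(e^t)$. Hence $|z|\|w\|\le\frac14$ after a uniformly bounded time.

Whenever this inequality holds,

$$|z|\|y-\theta\|\le|z|\|w\|+\frac{|z|\|\theta\|}{1+z^2}\le\frac12,$$

and so $za\le-z^2/2$. This proves uniform global attractivity. The same inequality holds near the origin, where the closed loop is therefore a cascade of uniformly exponentially stable systems. Together, these facts give a common $\mathcal{KL}$ bound. ∎

**Proof of Lemma 9.** Apply the feedback to (4) with $\chi$ replaced by zero, and take a maximal solution with $z(0)=z_0\ge2$. It does not depend on $\theta$. It satisfies $z(t)\ge z_0e^{t/2}$ and $\|\dot y\|\le\sqrt2$ as long as it exists.

The parameters with $z(t)\|y(t)-\theta\|<1$ for some $t\in[j,j+1]$ lie within distance $e^{-j/2}/z_0$ of a curve of length at most $\sqrt2$. They form a set of area $O(e^{-j/2}/z_0)$. The union over $j\ge0$ has area $O(1/z_0)$, so for large $z_0$ it misses some $\theta\in\Theta$.

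For this parameter, the term containing $\chi$ vanishes along the whole solution. The solution is therefore a maximal solution of the true closed loop, and it satisfies $z(t)\ge z_0$ throughout. ∎
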